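\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ko}{\mathbf K}
\newcommand{\enc}{\mathbf E}
\newcommand{\dec}{\mathbf D}
\newcommand{\Ph}{\boldsymbol\Phi}
\newcommand{\ww}{\mathbf w}
\newcommand{\cost}{\mathcal C}
\newcommand{\Ber}{\mathcal B}
\newcommand{\Gau}{\mathcal G}
\newcommand{\Rad}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
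\numberwithin{equation}{section}

\title{Rademacher complexity characterizes stable sparse synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep synthesis regularization replaces the frame in sparse regularization by a
non-linear decoder, which is trained together with an encoder to produce codes
of small $\ell^1$-norm. Its convergence theory presupposes that such codes
exist. In this paper we determine when they do. Up to absolute constants, the
least $\ell^1$-norm attainable by an exact Lipschitz encoder-decoder pair equals
the least Rademacher complexity of a bi-Lipschitz copy of the signal class. In
particular, the $\ell^1$-norm of frame coefficients, which is a maximum over
signs, can always be reduced to the corresponding mean over signs. The key step
strengthens the Bernoulli theorem of Bednorz and Lata{\l}a: their splitting into
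an $\ell^1$-part and a Gaussian part can be made by a Lipschitz map. We evaluate
the optimal norm for solid classes, for $K$-convex balls and, with polynomially
growing weights, for arbitrary classes. We also obtain convergent regularization
methods, with rates, for classes that no frame sparsifies.
\end{abstract}

\section{Introduction}

Tomography, deconvolution and many other imaging tasks amount to estimating a
signal $u\in\U$ from
\begin{equation}\label{eq:ip}
 v_\delta=\Ko u+z_\delta,\qquad \norm{z_\delta}\le\delta ,
\end{equation}
where $\Ko\colon\U\to\V$ is a bounded linear map between real separable Hilbert
spaces. A stable estimate requires prior information. We express it by assuming
that $u$ lies in a non-empty signal class $M\subseteq\U$.

\subsection{Frame-based and deep synthesis}

Obmann, Schwab and Haltmeier \cite{OSH} proposed deep synthesis regularization
(DESYRE). It returns $\dec(\xi_{\alpha,\delta})$, where $\xi_{\alpha,\delta}$
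minimizes
\begin{equation}\label{eq:desyre}
 \norm{\Ko\dec(\xi)-v_\delta}^2+\alpha\norm{\xi}_{1,\ww},
 \qquad \norm{\xi}_{1,\ww}=\sum_{i\ge1}w_i|\xi_i| ,
\end{equation}
over $\ell^2=\ell^2(\N)$. A linear decoder $\dec\colon\ell^2\to\U$ gives frame
synthesis regularization. The point of DESYRE is that $\dec$ may be non-linear
and adapted to $M$, without reference to $\Ko$.

Convergence of the reconstructions is proved in \cite{OSH} for Lipschitz decoders
and for signals that have a code of finite $\ell^1$-norm. To obtain such codes,
the decoder is trained with an encoder $\enc$. The training minimizes
$\norm{\enc(u)}_{1,\ww}$ subject to $\dec(\enc(u))=u$, with a penalty on the
parameters of both networks. This leaves two questions open. For which classes
can the training succeed, and what can it gain over a frame?

\subsection{Stable encoder-decoder pairs}

We study these questions independently of any architecture. Call $(\enc,\dec)$
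an \emph{$L$-stable pair} for $M$ if $\enc\colon\U\to\ell^2$ is $L$-Lipschitz,
$\dec\colon\ell^2\to\U$ is $1$-Lipschitz, and $\dec(\enc(u))=u$ for all $u\in M$.
The \emph{synthesis cost} of $M$ is
\begin{equation}\label{eq:cost}
 \cost_{L,\ww}(M)=\inf\Bigl\{\sup_{u\in M}\norm{\enc(u)}_{1,\ww}\Bigm|
 (\enc,\dec)\text{ is an $L$-stable pair for }M\Bigr\}.
\end{equation}
For unit weights we write $\cost_L(M)$. Both Lipschitz bounds matter. Without the
one on $\dec$, the codes could be scaled down at will. Without the one on $\enc$,
every bounded class would have finite cost for unit weights: take nested
countable partitions of geometrically decreasing mesh and give each cell its own
coordinate.

For classes with an unconditional basis, Donoho \cite{Don} showed that no other
orthonormal basis is essentially sparser. The closest non-linear result is due to
Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}; see also \cite{PW}. For
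compact $M$ and each $n$, they construct a Lipschitz pair with $26n$ code entries
whose error is at most three times the $n$-th entropy number of $M$. These pairs
are not exact, and concatenating them over all $n$ loses the Lipschitz bound.
Moreover, entropy cannot decide whether $\cost_L(M)$ is finite, since the
$\ell^1$-ball itself is not compact in $\ell^2$.

\subsection{Characterization of the synthesis cost}

Let $\varepsilon_i$ be independent random signs. The Rademacher complexity of
$T\subseteq\ell^2$ is $\Ber(T)=\EE\sup_{t\in T}\sum_i\varepsilon_it_i$. Let
$\Rad_L(M)$ be the infimum of $\Ber(F(M))$ over all $F\colon M\to\ell^2$ with
\begin{equation}\label{eq:copy}
 \norm{u-u'}\le\norm{F(u)-F(u')}\le L\norm{u-u'}\qquad(u,u'\in M).
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for an absolute constant
$C$, every class $M$ and every $L\ge1$,
\begin{equation}\label{eq:main}
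 \Rad_L(M)\le\cost_L(M)\qquad\text{and}\qquad \cost_{CL}(M)\le C\,\Rad_L(M).
\end{equation}
No convexity, compactness or finite dimensionality is assumed.

For example, let $F$ be the analysis operator of a Parseval frame $(\varphi_i)$.
As an encoder it has cost
$\sup_\varepsilon\sup_{u\in M}\sum_i\varepsilon_i\ip u{\varphi_i}$. By
\eqref{eq:main}, a stable non-linear pair attains a constant times
$\EE\sup_{u\in M}\sum_i\varepsilon_i\ip u{\varphi_i}$. The second quantity can
be finite when the first is infinite for every frame.

The proof has two parts. Bednorz and Lata{\l}a \cite{BL} proved Talagrand's
Bernoulli conjecture: a set of finite Rademacher complexity lies in the sum of an
$\ell^1$-ball and a set of finite Gaussian width. A shorter proof is in
\cite{BMM}. That theorem does not say how the two summands depend on the point.
The first part, Theorem~\ref{thm:dec}, shows that they can be chosen as Lipschitz
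functions of it, with an absolute constant.

The second part encodes the Gaussian summand. It needs a form of prioritized
dimension reduction, a notion due to Elkin, Filtser and Neiman \cite{EFN}. In the
bounds of Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}, either
the distortion or the number of coordinates used for a given point grows with the
total number of points. We therefore include a proof of the form we need.

\subsection{Outline}

Section~\ref{sec:dec} proves the Lipschitz decomposition. Section~\ref{sec:pair}
constructs the encoder-decoder pair and proves \eqref{eq:main}.
Section~\ref{sec:cons} evaluates the cost for several kinds of classes, compares
it with frames and returns to \eqref{eq:desyre}. Section~\ref{sec:end} discusses
what remains open.

\section{Lipschitz decomposition}\label{sec:dec}

In this section we split a set of finite Rademacher complexity, in a stable way,
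into a part that is already sparse and a part of finite Gaussian width.

\subsection{Preliminaries}

The letters $C,c$ denote positive absolute constants that may change from line to
line, and $C_s$ may depend on $s$. When two inputs are fixed, $\Delta X$ is the
difference of the two corresponding values of a quantity $X$. The map
$\clip_\sigma$ projects each coordinate onto $[-\sigma,\sigma]$, and
$\soft_\sigma(x)=x-\clip_\sigma(x)$.

We write $g$ for a standard Gaussian vector and $\Gau(T)=\EE\sup_{t\in T}\ip gt$
for the Gaussian width. For infinite $T$, both $\Gau$ and $\Ber$ are understood
as suprema over finite subsets. A sequence $(Y_n)_{n\ge0}$ of subsets of the
ambient space is \emph{admissible} if $|Y_0|=1$ and $1\le|Y_n|\le2^{2^n}$. We put
\[
 \Gamma_s(T)=\inf_{(Y_n)\text{ admissible}}\ \sup_{t\in T}\sum_{n\ge0}2^{ns}\dist(t,Y_n).
\]
Up to constants this is Talagrand's functional $\gamma_{1/s}$. We use the
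following known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F:kir} \emph{Kirszbraun's theorem} \cite{Kir}. A Lipschitz map from a
subset of a Hilbert space to a Hilbert space extends to the whole space with the
same constant.
\item\label{F:mm} \emph{Majorizing measure theorem} \cite{Tal}.
$\Gamma_{1/2}(T)\le C\Gau(T)$.
\item\label{F:bl} \emph{Bernoulli theorem} \cite{BL}. If $T\subseteq\ell^2$ and
$\Ber(T)<\infty$, then $T\subseteq T_1+T_2$ with
$\sup_{t\in T_1}\norm t_1+\Gau(T_2)\le C\Ber(T)$.
\item\label{F:sud} \emph{Sudakov's inequality} \cite{Tal}. A set $T$ is covered by
at most $\exp(C\Gau(T)^2/r^2)$ balls of radius $r$.
\item\label{F:dev} \emph{Matrix deviation inequality} \cite{LMPV}. For a bounded
symmetric $W\subseteq\R^d$ and $m\in\N$ there is $G\in\R^{m\times d}$ with
$\bigl|\norm{Gy}-\norm y\bigr|\le C\Gau(W)/\sqrt m$ for all $y\in W$.
\end{enumerate}

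\subsection{Smoothed nearest-point maps}

We regularize the nearest-point map of a set in the manner of Lasry and Lions
\cite{LL}. Let $Y\subseteq\R^d$ be non-empty, countable and bounded, let
$p\colon Y\to[0,\infty)$ and $\kappa\in(0,1/2]$, and define
\begin{equation}\label{eq:phi}
 \phi(x)=\sup_\pi\Bigl\{\ip x{\bar\pi}-\frac{1-\kappa}2\norm{\bar\pi}^2
 -\sum_{y}\pi_y\Bigl(\frac\kappa2\norm y^2+p(y)\Bigr)\Bigr\}.
\end{equation}
Here $\pi$ runs over the finitely supported probability vectors on $Y$, and
$\bar\pi=\sum_y\pi_yy$. The function $\phi$ is the conjugate of a
$(1-\kappa)$-strongly convex function with domain $\conv Y$. Hence it is convex
and differentiable, $\nabla\phi$ takes values in $\overline{\conv}\,Y$, and
\begin{equation}\label{eq:coco}
 (1-\kappa)\norm{\Delta\nabla\phi}^2\le\ip{\Delta\nabla\phi}{\Delta x}.
\end{equation}
For $z\in\R^d$ put $\phi_z(x)=\phi(z+x)-\frac12\norm z^2-\ip xz$. Expanding the
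squares shows that $\phi_z$ is the function \eqref{eq:phi} of the translated set
$Y-z$. Therefore $\phi_z(x)\le\frac12\norm x^2$ and
\begin{equation}\label{eq:phiz}
 \phi_z(x)\le\sup_{y\in Y}\Bigl\{\ip x{y-z}-\frac\kappa2\norm{y-z}^2-p(y)\Bigr\},
 \qquad \phi_z\ge-p(z)\ \text{ if }z\in Y.
\end{equation}

The next lemma bounds the Hessian of such a function after Gaussian smoothing,
simultaneously at all points.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $\psi\colon\R^d\to[0,\infty)$ be convex with $2$-Lipschitz gradient, let
$\sigma>0$ and $0<t\le1/2$, and put $\Psi(x)=\EE\psi(x+\sigma g)$. There is a
function $\mu\ge1$ with $\EE\mu(g)\le\EE\exp(t\psi(2\sigma g)/\sigma^2)$ and
\[
 \frac t4\ip v{\nabla^2\Psi(x)v}\le\frac{\norm x^2}{2\sigma^2}+\log\mu(v)
 \qquad(x,v\in\R^d).
\]
\end{lemma}

\begin{proof}
The matrix $H=\nabla^2\psi(\sigma g)$ exists almost surely and $0\preceq tH\preceq I$.
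Put $\mu(v)=\EE\exp(\frac t4\ip v{Hv})$. The Hessian $\nabla^2\Psi(x)$ is the
mean of $\nabla^2\psi$ under $N(x,\sigma^2I)$, and this measure has relative
entropy $\norm x^2/(2\sigma^2)$ with respect to $N(0,\sigma^2I)$. The displayed
bound is thus the Donsker--Varadhan inequality.

The map $\Theta(g)=g+(t/\sigma)\nabla\psi(\sigma g)$ is a bi-Lipschitz bijection
with derivative $I+tH$. A change of variables gives $\EE[\det(I+tH)e^{-X}]=1$,
where $X=\frac12(\norm{\Theta(g)}^2-\norm g^2)$. Convexity gives
$\ip y{\nabla\psi(y)}\le\psi(2y)-\psi(y)$, and $\psi\ge0$ gives
$\norm{\nabla\psi}^2\le4\psi$. Since $t\le1/2$, it follows that
$X\le t\psi(2\sigma g)/\sigma^2$. Using $(1-a/2)(1+a)\ge1$ on $[0,1]$ and the
Cauchy--Schwarz inequality, we get
\[
 \EE\mu(g)=\EE\det(I-tH/2)^{-1/2}\le\EE\det(I+tH)^{1/2}\le(\EE e^X)^{1/2}.
\]
This proves the claim, because $\EE\exp(t\psi(2\sigma g)/\sigma^2)\ge1$.
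\end{proof}

A \emph{codebook} is a non-empty countable set $Y\subseteq\R^d$ with lengths
$\lambda(y)\ge1$ such that $\sum_ye^{-\lambda(y)}\le1$. If a construction lists a
point several times, we keep its shortest length. The price of describing $x$ at
noise level $\sigma$ is
\[
 c_\sigma(x,Y)=\inf_{y\in Y}\Bigl\{\frac{\norm{x-y}^2}\sigma+\sigma\lambda(y)\Bigr\}.
\]

\begin{lemma}[Monotone quantizer]\label{lem:quant}
Let $Y$ be a bounded codebook and $\sigma>0$. There is a map
$P\colon\R^d\to\overline{\conv}\,Y$ such that the following hold for all inputs:
\begin{enumerate}[label=(\alph*)]
\item $\frac34\norm{\Delta P}^2\le\ip{\Delta P}{\Delta x}$.
\item $\norm{x-P(x)}^2\le C\sigma\,c_\sigma(x,Y)$.
\item $\ip v{P(x)}\le Cc_\sigma(x,Y)+C\norm x^2/\sigma+\Xi(v)$ for a function $\Xi$
with $\EE\,\Xi(g)\le0$.
\item For each $\eta\in(0,1]$ there is a codebook $Y^\eta$, independent of $x$, with
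$c_{\eta\sigma}(P(x),Y^\eta)\le C\eta^{1/3}c_\sigma(x,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa=1/4$ and $p=16\sigma^2\lambda$ in \eqref{eq:phi}, and set
$\bar\phi(x)=\EE\phi(x+\sigma g)$ and $P=\nabla\bar\phi$. Then (a) follows from
\eqref{eq:coco} and Jensen's inequality. By \eqref{eq:phiz}, every $z\in\R^d$
satisfies
\begin{equation}\label{eq:exp}
 \EE\exp\Bigl(\frac{\phi_z(2\sigma g)}{16\sigma^2}\Bigr)
 \le\sum_ye^{-\lambda(y)}\,\EE\exp\Bigl(\frac{\ip g{y-z}}{8\sigma}
 -\frac{\norm{y-z}^2}{128\sigma^2}\Bigr)\le1 .
\end{equation}
In particular, $\EE\phi_z(2\sigma g)\le0$.

(b) For $y\in Y$ let $\psi=\phi_y+p(y)\ge0$, and let $\Psi$ be its smoothing.
Convexity gives
$\Psi(x)\le\frac12\phi_y(2x)+\frac12\EE\phi_y(2\sigma g)+p(y)\le\norm x^2+p(y)$.
Hence $\norm{P(y+x)-y}^2=\norm{\nabla\Psi(x)}^2\le4\norm x^2+4p(y)$, which
implies (b).

(c) Write $x+\sigma g+\frac\sigma2v$ as the convex combination of $4x$,
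$2\sigma g$ and $2\sigma v$ with weights $\frac14,\frac12,\frac14$. This gives
$\bar\phi(x+\frac\sigma2v)\le2\norm x^2+\frac14\phi(2\sigma v)$. Point masses in
\eqref{eq:phi} give $\bar\phi(x)\ge\phi(x)\ge-16\sigma c_\sigma(x,Y)$. Since
$\frac\sigma2\ip v{P(x)}\le\bar\phi(x+\frac\sigma2v)-\bar\phi(x)$, we obtain (c)
with $\Xi(v)=\phi(2\sigma v)/(2\sigma)$.

(d) Fix $y\in Y$ and an integer $m\ge\lambda(y)$. Let $B$ be the ball with center
$y$ and radius $r=\sigma\sqrt m$, and let $Q(v)=\sup_{x\in B}\ip v{P'(x)v}$.
Lemma~\ref{lem:smooth}, applied to $\psi=\phi_y+p(y)$ with $t=1/16$, and
\eqref{eq:exp} yield $\EE Q(g)\le96m$. For two points of $B$ we have
$\Delta P=\bar H\Delta x$, where $\bar H\succeq0$ is the mean of $P'$ over the
segment between them. Thus
\[
 \ip v{\Delta P}^2\le\ip v{\bar Hv}\ip{\Delta x}{\Delta P}\le2r\,Q(v)\norm{\Delta P}.
\]
So a subset of $P(B)$ of diameter at most $\zeta r$ has Gaussian width at most
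$Cr\sqrt{\zeta m}$. By \ref{F:sud} it splits into at most $\exp(Cm/\zeta)$ sets
of diameter at most $\zeta r/2$. Start from $P(B)$ with $\zeta=4$ and iterate.
For every $\zeta\le1$ this gives a $\zeta r$-net of $P(B)$ with at most
$\exp(Cm/\zeta)$ points.

Choose $\zeta=\eta^{2/3}$, and give the points of this net the length
$\lambda(y)+m+Cm/\zeta$. The union of the nets over all $(y,m)$ is a codebook
$Y^\eta$. Given $x$, choose $y$ attaining $c_\sigma(x,Y)$ within a factor $2$,
and let $m=\lceil2c_\sigma(x,Y)/\sigma\rceil\le3c_\sigma(x,Y)/\sigma$. Then
$x\in B$ and $m\ge\lambda(y)$, and hence
\[
 c_{\eta\sigma}(P(x),Y^\eta)\le\frac{\zeta^2\sigma m}\eta+\frac{C\eta\sigma m}\zeta
 \le C\eta^{1/3}c_\sigma(x,Y).\qedhere
\]
\end{proof}

\subsection{The decomposition theorem}

We remove the Gaussian part scale by scale, as in the hierarchical decompositions
of \cite{TNV}. The residual is clipped at each scale, which is the usual way to
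ignore an $\ell^1$-part \cite{Tal,BL}. Two further points are needed. First, each
scale must also describe what the earlier scales have subtracted.
Lemma~\ref{lem:quant}(d) makes this feedback contractive. Second, such a cascade
only bounds the sum of squares of the variations of the removed pieces. A small
coupling to the later scales gives a bound on the variation of their sum.

\begin{theorem}[Lipschitz Bernoulli decomposition]\label{thm:dec}
Let $M\subseteq\ell^2$ satisfy $\Ber(M)<\infty$. There is a $C$-Lipschitz map
$a\colon M\to\ell^2$ with
\[
 \sup_{u\in M}\norm{a(u)}_1\le C\Ber(M),\qquad
 \Gau\bigl(\{u-a(u)\mid u\in M\}\bigr)\le C\Ber(M).
\]
\end{theorem}

\begin{proof}
Assume first that $M$ is a finite subset of $\R^d$ with at least two points. By
\ref{F:bl} and \ref{F:mm} we may translate $M$, and rescale it so that $\Ber(M)$
is a small absolute constant, to arrange the following. There is an admissible
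sequence $(Y_n)$ with $Y_0=\{0\}$ such that each $u\in M$ can be written as
\[
 u=u^{(1)}+u^{(2)},\qquad\norm{u^{(1)}}_1\le1,\qquad
 \sum_n2^{n/2}\dist(u^{(2)},Y_n)\le1 .
\]
In particular $\norm u\le2$. We must bound all quantities in the theorem by
absolute constants. Put $\sigma_k=R^{-k}$ for $k\ge0$, where $R\ge64$ is an
absolute constant chosen in Step~3. Until then, $C$ is independent of $R$.

With length $2^{n+1}$ on $Y_n$, the union $Y^*$ of the $Y_n$ is a codebook. We
claim that
\begin{equation}\label{eq:nu}
 \nu_k:=\frac{\norm{\clip_{2\sigma_{k-1}}u^{(1)}}}{\sqrt{\sigma_k}}
 +\sqrt{c_{\sigma_k}(u^{(2)},Y^*)}
 \qquad\text{satisfies}\qquad\sum_{k\ge1}\nu_k^2\le CR .
\end{equation}
For the first term, use $\sum_k\min(t^2,4\sigma_{k-1}^2)/\sigma_k\le CR|t|$ in each
coordinate. For the second, let $s_n=2^{-n/2}\dist(u^{(2)},Y_n)$, and let $n(k)$
be the least $n$ with $s_n\le\sigma_k$. Then
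$c_{\sigma_k}(u^{(2)},Y^*)\le3\cdot2^{n(k)}\sigma_k$. The indices with $n(k)=0$
contribute at most $3$. Those with $n(k)=n\ge1$ have $\sigma_k<s_{n-1}$ and
contribute at most $6\cdot2^ns_{n-1}$. Summing over $n$ proves \eqref{eq:nu}.

\emph{Step 1: Construction.}
Fix $J\ge1$ with $d\sigma_J\le1$. We define codebooks $Z_1,\dots,Z_J$ recursively,
and apply Lemma~\ref{lem:quant} to each $(Z_k,\sigma_k)$ to obtain $P_k$ and
$Z_k^\eta$. The codebook $Z_k$ consists of the points
\begin{equation}\label{eq:word}
 \clip_{\sigma_{k-1}-\sigma_k}(y-y_1-\dots-y_{k-1}),\qquad
 y\in Y^*,\quad y_j\in Z_j^{\sigma_k/\sigma_j},
\end{equation}
with length $\lambda(y)+\sum_j\lambda(y_j)$. So all values of $P_k$ have maximum
norm at most $\sigma_{k-1}-\sigma_k$.

For $u\in M$ and unknowns $t_1,\dots,t_J\in\R^d$, write
\[
 \rho_k=u-\sum_{j\le k}t_j,\qquad x_k=\clip_{\sigma_{k-1}}(\rho_{k-1}),\qquad
 z_k=x_k-\frac1R\sum_{j>k}t_j .
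\]
By Brouwer's theorem, the system
\begin{equation}\label{eq:cascade}
 t_k=P_k(z_k)\qquad(1\le k\le J)
\end{equation}
has a solution. Choose one, and put $a(u)=\rho_J$.

\emph{Step 2: Lipschitz bound.}
Consider two points of $M$ and a single coordinate. Interpolate linearly between
the two values of $(u,t_1,\dots,t_J)$ in this coordinate, with parameter
$\theta\in[0,1]$. The bound $|t_k|\le\sigma_{k-1}-\sigma_k$ holds along the whole
segment, so $|\rho_{k-1}|\ge\sigma_{k-1}$ implies $|\rho_k|\ge\sigma_k$. The set
of $k$ with $|\rho_{k-1}|<\sigma_{k-1}$ is therefore an initial interval
$\{1,\dots,k(\theta)\}$, possibly empty. Integrating the derivative of the
clipping function gives
\[
 \sum_k\Delta t_k\,\Delta x_k
 =\int_0^1\sum_{k\le k(\theta)}\Delta t_k\,\Delta\rho_{k-1}\,d\theta
 \le\frac12(\Delta u)^2+\frac12\sum_k(\Delta t_k)^2 .
\]
Here we used
$2\Delta t_k\Delta\rho_{k-1}=(\Delta\rho_{k-1})^2-(\Delta\rho_k)^2+(\Delta t_k)^2$.
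Sum over the coordinates, and let $S=\sum_k\norm{\Delta t_k}^2$. By
Lemma~\ref{lem:quant}(a),
\[
 \frac34S\le\sum_k\ip{\Delta t_k}{\Delta z_k}
 \le\frac12\norm{\Delta u}^2+\frac12S
 -\frac1{2R}\Bigl(\Bigl\lVert\sum_k\Delta t_k\Bigr\rVert^2-S\Bigr).
\]
Thus $\norm{\sum_k\Delta t_k}^2\le R\norm{\Delta u}^2$, and $a$ is
$(1+\sqrt R)$-Lipschitz.

\emph{Step 3: Size of the residuals.}
Fix $u\in M$, and define four finite sequences by
\[
 b_k=\frac{\norm{x_k}}{\sqrt{\sigma_{k-1}}},\quad
 e_k=\frac{\norm{x_k-t_k}}{\sqrt{\sigma_k}},\quad
 f_k=\frac{\norm{\sum_{j>k}t_j}}{\sqrt{\sigma_k}},\quad
 \gamma_k=\sqrt{c_{\sigma_k}(z_k,Z_k)} .
\]
They satisfy $b_1\le2$ and
\begin{align}
 e_k&\le C\gamma_k+f_k/R,\label{eq:r1}\\
 b_{k+1}&\le e_k+R^{-1/2}b_k,\label{eq:r2}\\
 f_k&\le\sum_{j>k}R^{-(j-k-1)/2}(b_j+e_j),\label{eq:r3}\\
 \gamma_k&\le\nu_k+C\sum_{j<k}R^{-(k-j)/6}\gamma_j+R^{-1/2}b_k+f_k/R .\label{eq:r4}
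\end{align}
Indeed, \eqref{eq:r1} is Lemma~\ref{lem:quant}(b), and \eqref{eq:r3} is the
triangle inequality. For \eqref{eq:r2}, note that $\rho_k=x_k-t_k$ in the
coordinates where $\rho_{k-1}$ is not clipped. In the others,
$|x_{k+1}|\le\sigma_k=|x_k|/R$.

For \eqref{eq:r4}, lowering the clipping level from $\sigma_{k-1}$ to
$\sigma_{k-1}-\sigma_k$ changes each coordinate of $x_k$ by at most $1/R$ times
its modulus. The distance from $z_k$ to the point \eqref{eq:word} is therefore at
most
\[
 \frac1R\Bigl\lVert\sum_{j>k}t_j\Bigr\rVert+\frac{\norm{x_k}}R
 +\norm{\clip_{2\sigma_{k-1}}u^{(1)}}+\norm{u^{(2)}-y}+\sum_{j<k}\norm{t_j-y_j}.
\]
Apply Minkowski's inequality in $\R^2$, using
$(\sum\lambda)^{1/2}\le\sum\lambda^{1/2}$ for the lengths, and minimize over $y$
and the $y_j$. Lemma~\ref{lem:quant}(d) with $\eta=R^{j-k}$ then gives
\eqref{eq:r4}.

We now take $\ell^2$-norms in $k$. From \eqref{eq:r2} and \eqref{eq:r3} we get
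$\norm b+\norm f\le C(1+\norm e)$. For large $R$, \eqref{eq:r1} then gives
$\norm e\le C(1+\norm\gamma)$, and \eqref{eq:r4} gives
\[
 \norm\gamma\le C\sqrt R+CR^{-1/6}(1+\norm\gamma).
\]
Fix $R$ so large that the last term can be absorbed. All four sequences are then
bounded in $\ell^2$ by an absolute constant.

\emph{Step 4: The two summands.}
We have $\rho_k=\soft_{\sigma_{k-1}}(\rho_{k-1})+(x_k-t_k)$. The scalar inequality
$(|s+t|-\sigma)_+\le|s|+t^2/(4\sigma)$ gives
\[
 \norm{\soft_{\sigma_k}(\rho_k)}_1\le\norm{\soft_{\sigma_{k-1}}(\rho_{k-1})}_1+e_k^2/4,
 \qquad\norm{\soft_1(u)}_1\le1 .
\]
Hence $\norm{a(u)}_1\le d\sigma_J+1+\norm e^2/4\le C$. Next,
$\norm{z_k}/\sqrt{\sigma_k}\le\sqrt R\,b_k+f_k$, so Lemma~\ref{lem:quant}(c) yields
\[
 \ip v{u-a(u)}=\sum_k\ip v{P_k(z_k)}\le C+\sum_k\Xi_k(v).
\]
The functions $\Xi_k$ do not depend on $u$. Taking the supremum over $u$ and the
expectation over $v=g$ bounds the Gaussian width by $C$.

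\emph{Step 5: General sets.}
Let $(u_i)$ be dense in $M$, and let $Q_d$ be the projection onto the first $d$
coordinates. The set $\{Q_du_i\mid i\le d\}$ has Rademacher complexity at most
$\Ber(M)$. Let $a_d$ be the map obtained for it, with $a_d=0$ for a singleton.
Along a diagonal subsequence, $a_d(Q_du_i)$ converges weakly for every $i$, and we
call the limit $a(u_i)$. The $\ell^1$-norm, the $\ell^2$-norm and the Gaussian
width of a finite tuple are weakly lower semi-continuous. So all three bounds pass
to the limit, and then to the continuous extension of $a$ to $M$.
\end{proof}

\section{Sparse encoder-decoder pair}\label{sec:pair}

It remains to encode a set of finite Gaussian width. We decompose each point into
levels in a bi-Lipschitz way, and then compress each level by a linear map.

\subsection{Maps with few directions of variation}

A linear map can compress a level if the difference quotients of that level have
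small Gaussian width. The following lemma supplies maps with this property.

\begin{lemma}[Almost non-expansive interpolation]\label{lem:proj}
Let $Z\subseteq\R^d$ with $1\le|Z|\le e^n$, $n\ge1$, and let $\kappa\in(0,1/2]$.
There is a $(1+C\kappa)$-Lipschitz map $\Pi\colon\R^d\to\R^d$ that fixes every
point of $Z$, such that the seminorm $N(v)=\Lip\ip v{\Pi(\cdot)}$ satisfies
$\EE N(g)^2\le C\kappa^{-7}n$.
\end{lemma}

\begin{proof}
We may assume $|Z|\ge2$. Let $|v|_*$ be the maximum of $\ip v{y-z}/\norm{y-z}$
over distinct $y,z\in Z$. This is a seminorm with $|v|_*\le\norm v$ and
$\EE|g|_*^2\le Cn$. Take $Y=Z$ and $p=0$ in \eqref{eq:phi}, and let $P=\nabla\phi$.
For $z\in Z$, \eqref{eq:phiz} gives $0\le\phi_z(x)\le|x|_*^2/(2\kappa)$. By
convexity, $\tau\ip v{\nabla\phi_z(x)}\le\phi_z(x+\tau v)$. Optimizing over $\tau$
gives
\begin{equation}\label{eq:star}
 |\ip v{P(z+x)-z}|\le2\kappa^{-1}|x|_*|v|_* .
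\end{equation}
In particular, $P$ fixes $Z$.

For $s\in\mathbb Z$ let $\sigma_s=2^s\kappa^3/\sqrt n$ and
$P_s(x)=\EE P(x+\sigma_sg)$. Write $\rho(x)=\dist(x,Z)$, and suppose that
$2^{s-1}\le\rho(x)\le2^{s+1}$. Let $z$ be a nearest point to $x$, and put
$X=P(x+\sigma_sg)-P(x)$. By \eqref{eq:star} and \eqref{eq:coco},
\[
 |\ip vX|\le2\kappa^{-1}(2\rho(x)+\sigma_s|g|_*)|v|_*,\qquad
 \norm X^2\le2\sigma_s\ip gX .
\]
Insert $v=g$ in the first bound to estimate the second, and take expectations.
This gives
\begin{equation}\label{eq:acc}
 \norm{P_s(x)-P(x)}\le C\kappa\rho(x),\qquad
 |\ip v{P_s(x)-P(x)}|\le C\kappa^{-1}\rho(x)|v|_* .
\end{equation}

Apply Lemma~\ref{lem:smooth} to each $\phi_z$, $z\in Z$, and each $\sigma_s$ with
$t=\kappa/64$, and call the resulting functions $\mu_{z,s}$. By \eqref{eq:phiz},
$t\phi_z(2\sigma_sg)/\sigma_s^2\le\max_{y\ne z}X_{y,s}$, where
\[
 X_{y,s}=t\bigl(2r_sg_y-\kappa r_s^2/2\bigr)_+,\qquad
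 r_s=\frac{\norm{y-z}}{\sigma_s},\qquad g_y=\frac{\ip g{y-z}}{\norm{y-z}} .
\]
The $r_s$ form a geometric sequence with ratio $1/2$, and $X_{y,s}$ vanishes
unless $r_s<4g_y/\kappa$. Hence $\sum_sX_{y,s}\le16tg_y^2/\kappa=g_y^2/4$, and
$\sum_s(e^{X_{y,s}}-1)\le e^{g_y^2/4}-1$ has expectation less than $1$. So the
function $\mu^*=1+\sum_{z,s}(\mu_{z,s}-1)$ dominates every $\mu_{z,s}$ and has
$\EE\mu^*(g)\le1+|Z|^2$. In particular, $\EE\log\mu^*(g)\le3n$. Since
$0\preceq P_s'\preceq2I$, the lemma shows for $x$ as above that
\begin{equation}\label{eq:hess}
 \norm{P_s'(x)v}^2\le2\ip v{P_s'(x)v}\le C\kappa^{-7}n+C\kappa^{-1}\log\mu^*(v).
\end{equation}

The functions $\chi_s=(1-|\log_2\rho-s|)_+$ form a partition of unity outside $Z$,
with $\sum_s\norm{\nabla\chi_s}\le3/\rho$ almost everywhere. Let
$\Pi=\sum_s\chi_sP_s$ outside $Z$, and let $\Pi$ be the identity on $Z$. By
\eqref{eq:acc}, $\Pi$ is continuous. It is locally Lipschitz outside $Z$, and
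almost everywhere
\[
 \Pi'=\sum_s\chi_sP_s'+\sum_s(P_s-P)(\nabla\chi_s)^{\mathsf T}.
\]
Now \eqref{eq:coco} and \eqref{eq:acc} give $\norm{\Pi'}\le(1-\kappa)^{-1}+C\kappa$.
Likewise, \eqref{eq:acc} and \eqref{eq:hess} give
$N(v)^2\le C(\kappa^{-7}n+\kappa^{-1}\log\mu^*(v)+\kappa^{-2}|v|_*^2)$.
\end{proof}

\begin{lemma}[Monotone interpolation]\label{lem:box}
There is an absolute constant $C_1\ge1$ with the following property. For $Z$ as
above and $I\in\N$, there are continuous maps $B,\Pi_1,\dots,\Pi_I\colon\R^d\to\R^d$
such that $B$ fixes $Z$, the seminorms $N_i(v)=\Lip\ip v{\Pi_i(\cdot)}$ satisfy
$\EE N_i(g)^2\le C_1^in$, and $p=B(q)$ satisfies
\begin{equation}\label{eq:box}
 \norm{\Delta p}^2+\sum_{i=1}^I16^i\norm{\Delta(p-\Pi_i(p))}^2\le2\ip{\Delta p}{\Delta q}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\Pi_i$ from Lemma~\ref{lem:proj} with $\kappa=c\,32^{-i}$, so that
$(\Lip\Pi_i)^2\le1+32^{-i}$. Put $q=p+\sum_i16^i(p-\Pi_i(p))$. The identity
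$2\ip x{x-y}=\norm{x-y}^2+\norm x^2-\norm y^2$ gives \eqref{eq:box}. So
$p\mapsto q$ is continuous and strongly monotone, hence bijective. Let $B$ be its
inverse.
\end{proof}

\subsection{Encoding the Gaussian part}

\begin{proposition}[Nested codes]\label{prop:nested}
Let $(Y_n)$ be admissible. On the closure of $\bigcup_nY_n$ there is a map $E$
into $\ell^2$ with $\norm{\Delta u}\le\norm{\Delta E}\le5\norm{\Delta u}$, such
that for $s\ge1/2$ and $w_i=i^{s-1/2}$,
\begin{equation}\label{eq:nested}
 \norm{E(u)}_{1,\ww}\le C_s\sum_{n\ge0}2^{ns}\dist(u,Y_n).
\end{equation}
\end{proposition}

\begin{proof}
We construct $E$ so that $E(Y_n)$ is supported in the first $C2^n$ coordinates.
After subtracting a constant vector, $E$ vanishes on $Y_0$. Then
$\norm{E(u)}\le5\dist(u,Y_0)$, and the part of $E(u)$ beyond coordinate $C2^n$ has
norm at most $5\dist(u,Y_n)$. The Cauchy--Schwarz inequality on dyadic blocks gives
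\eqref{eq:nested}.

Let $A=16C_1$, and let $T_j$ be the union of the $Y_n$ with $2^{n+1}\le A^j$. Then
$T_0=\emptyset$ and $|T_j|\le\exp(A^j)$. It suffices to construct $E$ on a finite
set $T=T_{J_0}\subseteq\R^d$, with $E(T_j)$ supported in the first $CA^j$
coordinates. Indeed, as $J_0\to\infty$, each code then stays in a bounded
finite-dimensional set. A diagonal limit and extension by continuity give the
general case. Fix $m\in\N$, to be chosen as an absolute constant. Put $J=J_0+m$,
and replace $T_j$ by $T$ for $j>J_0$.

\emph{Step 1: Decomposition into levels.}
For $1\le j\le J$, let $S_j$ be the symmetric tridiagonal matrix indexed by
$\{j,\dots,J\}$, with diagonal $(2,\frac52,\dots,\frac52)$ and off-diagonal entries
$-1$. By Gershgorin's theorem, its eigenvalues are at least $\frac12$. Fix an
orthonormal basis of eigenvectors $\theta=(\theta_k)_{k=j}^J$. For a tuple
$q=(q_k)_{k=j}^J$ of vectors in $\R^d$, write $q_\theta=\sum_k\theta_kq_k$. We use
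maps $\mathbf B_j$ on such tuples that act separately on these components:
$\mathbf B_j(q)_\theta=B_{j,\theta}(q_\theta)$, with $B_{j,\theta}$ continuous and
monotone.

Given $u\in T$ and unknowns $r_1,\dots,r_J\in\R^d$, put $r_0=u$, $r_{J+1}=0$ and
\[
 x_k=r_{k-1}-r_k,\qquad q^j=(2^{k-j}r_k)_{k=j}^J,\qquad p^j=\mathbf B_j(q^j).
\]
Consider the system
\begin{equation}\label{eq:system}
 x_k=\sum_{j\le k}2^{k-j}p^j_k\qquad(1\le k\le J).
\end{equation}
For fixed $u$, the right side minus the left side is a strongly monotone function
of $(r_k)$. Indeed, pairing its increment with $(\Delta r_k)$ gives
$\frac12\sum_{k\le J+1}\norm{\Delta x_k}^2+\sum_j\ip{\Delta p^j}{\Delta q^j}$.
Hence \eqref{eq:system} is uniquely solvable.

We choose the $\mathbf B_j$ recursively. Suppose $\mathbf B_1,\dots,\mathbf B_{j-1}$
are defined. For $u\in T_j\setminus T_{j-1}$, let $r(u)$ solve \eqref{eq:system}
with these maps, and with the identity in place of $\mathbf B_j,\dots,\mathbf B_J$.
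Now $r(u)$ is defined for all $u\in T_j$. Apply Lemma~\ref{lem:box} with
$Z=\{q^j_\theta(u)\mid u\in T_j\}$, $n=A^j$ and $I=J+m$ to obtain $B_{j,\theta}$,
$\Pi_{j,\theta,i}$ and $N_{j,\theta,i}$. With this choice,
\begin{equation}\label{eq:lin}
 p^j(u)=q^j(u)\qquad(u\in T_j).
\end{equation}
Since the $T_j$ increase, every $r(u)$ also solves the final system.

\emph{Step 2: The decomposition is bi-Lipschitz.}
For two points of $T$ with difference $h$, let $D_j=\ip{\Delta p^j}{\Delta q^j}$,
$D=\sum_jD_j$ and $X=\sum_{k\le J+1}\norm{\Delta x_k}^2$. Pairing \eqref{eq:system}
with $\Delta r_k$, and using \eqref{eq:box}, gives
\begin{equation}\label{eq:energy}
 \norm h^2=X+2D,\qquad\norm{\Delta p^j}^2\le2D_j .
\end{equation}
Each term $\ip{\Delta p^j_\theta}{\Delta q^j_\theta}$ is non-negative, so
$\frac12D_j\le\ip{\Delta p^j}{S_j\Delta q^j}$. The matrix $S_j$ was chosen so that
$S_jq^j$ involves only the increments $x_k$:
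\[
 (S_jq^j)_j=2x_{j+1},\qquad
 (S_jq^j)_k=2^{k-j}\bigl(2x_{k+1}-\tfrac12x_k\bigr)\quad(k>j).
\]
Summing over $j$ and using \eqref{eq:system}, we find
\[
 \frac D2\le\sum_{k\le J}\ip{\Delta x_k}{2\Delta x_{k+1}-\tfrac12\Delta x_k}
 +\frac12\sum_j\ip{\Delta p^j_j}{\Delta x_j}
 \le2X+\sqrt{DX/2}\le\frac52X+\frac D4 .
\]
Thus $D\le10X$, and
\begin{equation}\label{eq:bilip}
 \norm h^2/21\le X\le\norm h^2 .
\end{equation}
Moreover, $x_{J+1}=2^{-m}p^{J_0}_J$ by \eqref{eq:lin}, so
$\norm{\Delta x_{J+1}}\le2^{-m}\norm h$.

\emph{Step 3: Each level varies in few directions.}
For $k\le J$ put
\[
 y_k=\sum_{j\le k}2^{k-j}\sum_\theta\theta_k\,\Pi_{j,\theta,k-j+m}(p^j_\theta).
\]
Since $\sum_\theta\theta_k^2=1$, \eqref{eq:box} gives
$\norm{\Delta(x_k-y_k)}\le4^{-m}\sum_{j\le k}2^{j-k}\sqrt{2D_j}$. By
\eqref{eq:energy} and Young's convolution inequality,
\begin{equation}\label{eq:xy}
 \Bigl(\sum_{k\le J}\norm{\Delta(x_k-y_k)}^2\Bigr)^{1/2}\le2\cdot4^{-m}\norm h .
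\end{equation}
Two applications of the Cauchy--Schwarz inequality give
$\ip v{\Delta y_k}\le\omega_kN_k(v)$ for all $v$, where
\[
 \omega_k^2=\sum_{j\le k}2^{j-k}\norm{\Delta p^j}^2,\qquad
 N_k(v)^2=\sum_{j\le k}8^{k-j}\sum_\theta\theta_k^2N_{j,\theta,k-j+m}(v)^2 .
\]
Here $\sum_k\omega_k^2\le2\norm h^2$, and $\EE N_k(g)^2\le2C_1^mA^k$ by the choice
of $A$. Hence $\Delta y_k\in\omega_kW_k$, where
$W_k=\{y\mid\ip vy\le N_k(v)\text{ for all }v\}$. This set does not depend on the
two points, and $\Gau(W_k)^2\le2C_1^mA^k$.

\emph{Step 4: Compression.}
For $m<k\le J$ let
\[
 f_k=y_k-x_k+2^{1-m}p^{k-m}_{k-1}-2^{-m}p^{k-m}_k .
\]
By \eqref{eq:lin}, $f_k=y_k$ on $T_{k-m}$. By \eqref{eq:energy} and \eqref{eq:xy},
$(\sum_k\norm{\Delta f_k}^2)^{1/2}\le5\cdot2^{-m}\norm h$ on all of $T$.

Apply \ref{F:dev} to $W_k$, enlarged for $k>m$ by the normalized differences of
the set $f_k(T_{k-m})$. We obtain a matrix $G_k$ with $\lceil C_mA^k\rceil$ rows,
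where $C_m$ depends only on $m$, that changes the norms of these vectors by at most
$2^{-m}$. For $k>m$, \ref{F:kir} gives a $2$-Lipschitz map $\tilde G_k$ on $\R^d$
that agrees with $G_k$ on $f_k(T_{k-m})$. Define $E=(E_1,\dots,E_J)$ by
\[
 E_k=G_ky_k\quad(k\le m),\qquad E_k=G_ky_k-\tilde G_k(f_k)\quad(k>m).
\]
Then $E_k$ vanishes on $T_{k-m}$, which is the required support property. The
estimates above give $\bigl|\norm{\Delta E}-\sqrt X\bigr|\le C2^{-m}\norm h$ with $C$
independent of $m$. Since $\sqrt{21}<5$, \eqref{eq:bilip} shows that a multiple of
$E$ has the stated Lipschitz bounds once $m$ is a large enough constant.
\end{proof}

\subsection{Characterization}

\begin{theorem}[Synthesis cost and Rademacher complexity]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every
$M\subseteq\U$ and $L\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\Rad_L(M)\le\cost_L(M)$.
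\item If $F$ satisfies \eqref{eq:copy} and $\Ber(F(M))<\infty$, there is a
$CL$-stable pair for $M$ with $\sup_{u\in M}\norm{\enc(u)}_1\le C\Ber(F(M))$. In
particular, $\cost_{CL}(M)\le C\Rad_L(M)$.
\item If $F$ in (b) is the analysis operator of a frame with frame bounds $1$ and
$L^2$, then $\dec$ can be chosen weakly sequentially continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The encoder of an $L$-stable pair satisfies \eqref{eq:copy}, and
$\Ber(\enc(M))\le\sup_{u\in M}\norm{\enc(u)}_1$.

(b) We may assume $|M|\ge2$. Apply Theorem~\ref{thm:dec} to $F(M)$, and let
$T=\{x-a(x)\mid x\in F(M)\}$. By \ref{F:mm}, there is an admissible sequence with
$\sum_n2^{n/2}\dist(t,Y_n)\le C\Ber(F(M))$ for all $t\in T$. The map $E$ of
Proposition~\ref{prop:nested} is then defined on $T$. For $u\in M$ and $x=F(u)$,
put
\[
 \enc(u)=\sqrt2\,\bigl(a(x),E(x-a(x))\bigr)\in\ell^2\oplus\ell^2 ,
\]
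and identify $\ell^2\oplus\ell^2$ with $\ell^2$ by interleaving the coordinates.
This map is $CL$-Lipschitz, and \eqref{eq:nested} with $s=1/2$ gives the
$\ell^1$-bound. Moreover,
\[
 \norm{\Delta u}\le\norm{\Delta x}\le\norm{\Delta a}+\norm{\Delta(x-a)}
 \le\norm{\Delta\enc}.
\]
Extending $\enc$ and its inverse by \ref{F:kir} gives the pair.

(c) The set $T$ is totally bounded, so $Q=\overline{\conv}\,E(T)$ is compact. The
metric projection $P_Q$ maps weakly convergent sequences to norm convergent ones.
To see this, pass to a subsequence along which the projections converge, and take
the limit in the variational inequality that characterizes $P_Q$. Let $D_0$ be a
$1$-Lipschitz extension of the inverse of $E|_T$, and let $F^+$ be the
pseudoinverse of $F$, which has norm at most $1$. Then
$\dec(\xi,\xi')=F^+\bigl(\xi/\sqrt2+D_0(P_Q(\xi'/\sqrt2))\bigr)$ has all the
required properties.
\end{proof}

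\section{Consequences}\label{sec:cons}

In this section we identify the synthesis cost with quantities that involve no
infimum over copies of $M$. We then apply the results to \eqref{eq:desyre}.

\subsection{Evaluation of the cost}

The lower bounds for unit weights rest on the integration by parts behind the van
Trees inequality \cite{GL}.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $e_1,\dots,e_n\in\U$ be orthonormal and $s_1,\dots,s_n>0$. Let $f$ be a
compactly supported Lipschitz function on $\R^n$ with $\int f^2=1$ and
$\int(\partial_if)^2\le J$ for all $i$. Suppose that
$u(\zeta)=\sum_is_i\zeta_ie_i$ lies in $M$ whenever $f(\zeta)\ne0$. Then
$\sum_is_i\le(16L+8J)\,\cost_L(M)$.
\end{lemma}

\begin{proof}
Take an $L$-stable pair and $\tau>0$. Let $\xi=\enc(u(\zeta))$,
$N_\tau=\sum_k\min(\xi_k^2/\tau^2,1)$ and $I=\{i\mid s_i\ge\tau\}$. The vector
$y=u(\zeta)-\dec(\soft_\tau\xi)$ satisfies $\norm y^2\le\tau^2N_\tau$ wherever
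$f\ne0$. Near a given $\zeta$, only the coordinates with $|\xi_k|>\tau/2$ can
survive the thresholding, and there are at most $4N_\tau$ of them. So on the span
of the $e_i$, the derivative of $\dec\circ\soft_\tau\circ\enc$ has rank at most
$4N_\tau$ and norm at most $L$, almost everywhere. It follows that
\[
 \sum_{i\in I}s_i^{-1}\partial_i\ip y{e_i}\ge|I|-4LN_\tau .
\]
Multiply by $f^2$, integrate by parts, and write $\bar N_\tau=\int N_\tau f^2$.
This gives
\[
 |I|-4L\bar N_\tau\le2(J|I|\bar N_\tau)^{1/2}\le|I|/2+2J\bar N_\tau .
\]
Now integrate $|I|\le(8L+4J)\bar N_\tau$ over $\tau$, using
$\int_0^\infty|I|\,d\tau=\sum_is_i$ and $\int_0^\infty N_\tau\,d\tau=2\norm\xi_1$.
\end{proof}

A set $M\subseteq\ell^2$ is \emph{solid} if $u\in M$ and $|u_i'|\le|u_i|$ for all
$i$ imply $u'\in M$. A Banach space $X$ is \emph{$K$-convex} with constant $K$ if,
in every dimension, the projection $h\mapsto\sum_ig_i\,\EE[g_ih(g)]$ has norm at
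most $K$ on the square integrable $X$-valued functions of $g$. Examples are the
Sobolev spaces $W^{k,p}$ with $1<p<\infty$, and every $d$-dimensional space with
$K=C\log(d+1)$; see \cite{Pis}.

\begin{theorem}[Explicit cost]\label{thm:explicit}
Let $L\ge5$.
\begin{enumerate}[label=(\alph*)]
\item If $M\subseteq\ell^2$ is solid, then
$(CL)^{-1}\sup_{u\in M}\norm u_1\le\cost_L(M)\le\sup_{u\in M}\norm u_1$.
\item If $M$ is the unit ball of a $K$-convex space $X$ continuously embedded in
$\U$, then $(CKL)^{-1}\Gau(M)\le\cost_L(M)\le C\Gau(M)$.
\item If $M$ is arbitrary, $s>1/2$ and $w_i=i^{s-1/2}$, then
$C_s^{-1}\Gamma_s(M)\le\cost_{L,\ww}(M)\le C_s\Gamma_s(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) is given by the identity. Those in (b) and (c) follow from
Proposition~\ref{prop:nested}, \ref{F:kir} and \ref{F:mm}. We prove the lower
bounds.

(a) Given $u\in M$, let the $s_i$ be finitely many of the non-zero numbers $|u_i|$.
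Apply Lemma~\ref{lem:lower} with $f=\prod_i\cos(\pi\zeta_i/2)$ on $[-1,1]^n$.

(b) We use the duality argument of \cite{FT}. Let $M_0\subseteq M$ be finite, let
$g$ be standard Gaussian in its span, and let $h(g)\in M_0$ maximize $\ip g\cdot$.
The matrix $V=\EE[h(g)g^{\mathsf T}]$ has trace $\Gau(M_0)$, and
$\EE\norm{Vg}_X^2\le K^2$. Let $s_i$ be its non-zero singular values and $e_i$ the
left singular vectors. Then $\sum_is_i\ge\Gau(M_0)$. The norm
$\nu(\zeta)=\norm{\sum_is_i\zeta_ie_i}_X$ satisfies $\EE\nu(g)^2\le K^2$.
Conditioning on one direction of $g$ and using Jensen's inequality shows that
$\nu$ is $K$-Lipschitz.

Let $f$ be the normalization of $(1-\nu(\zeta)/(4K))_+\,e^{-\norm\zeta^2/4}$. Since
$\EE(1-\nu(g)/(4K))_+^2\ge9/16$, we have $\int(\partial_if)^2\le C$.
Lemma~\ref{lem:lower}, applied with $s_i/(4K)$, gives
$\Gau(M_0)\le CKL\,\cost_L(M)$.

(c) A $1$-Lipschitz map does not increase $\Gamma_s$. So it suffices to show that
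\begin{equation}\label{eq:ball}
 \Gamma_s\bigl(\{\xi\mid\norm\xi_{1,\ww}\le1\}\bigr)\le C_s .
\end{equation}
Put $\beta=s-1/2$ and $\omega(t)=\min(t^{\beta+1},t^{\beta/2})$. For $\xi$ in the
ball and $n\ge0$, let $b_n$ be the least positive multiple of $2^{-n}$ with
\[
 b_n\ge2^{n\beta}\sum_i\omega(i/2^n)|\xi_i|
 =\sum_iw_i|\xi_i|\min\bigl(i/2^n,(2^n/i)^{\beta/2}\bigr).
\]
Then $b_n\le1$ and $\sum_nb_n\le C_s$. Let $\tau=b_n2^{-n(\beta+1)}$, and round
each $\xi_i/\tau$ toward zero to an integer $q_i$. Since $\omega\ge1$ on
$[1,\infty)$,
\[
 \norm{\xi-\tau q}^2\le2^n\tau^2+\tau\sum_{i>2^n}|\xi_i|\le2b_n^22^{-2ns}.
\]
Also $\sum_i\omega(i/2^n)|q_i|\le2^n$. The number of integer sequences with this
property is at most
\[
 e^{2^n}\prod_i\sum_{q\in\mathbb Z}e^{-\omega(i/2^n)|q|}
 \le\exp\Bigl(2^n+2^n\int_0^\infty\log\coth\frac{\omega(t)}2\,dt\Bigr)\le e^{C_s2^n}.
\]
There are at most $2^n$ possible values of $b_n$. After shifting the index $n$ by a
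constant and using $\{0\}$ for the first sets, the vectors $\tau q$ therefore form
an admissible sequence. This proves \eqref{eq:ball}.
\end{proof}

\begin{remark}
Part (a) extends the optimality of unconditional bases \cite{Don}, for the
$\ell^1$-norm, to all stable non-linear pairs. In (c), $\Gamma_s(M)$ is finite
whenever $M$ is covered by $2^n$ balls of radius $O(n^{-s'})$ with $s'>s$. For
instance, consider the indicator functions in $L^2([0,1]^2)$ of the subgraphs of a
bounded subset of $C^\beta([0,1])$. They satisfy this with $s'=\beta/2$. So the
attainable sparsity keeps improving with the smoothness of the edges.
\end{remark}

\subsection{Comparison with frames}

\begin{proposition}[Failure of linear synthesis]\label{prop:frames}
There is a compact set $M_*\subseteq\ell^2$ with $\Gamma_s(M_*)<\infty$ for all
$s$, such that every bounded linear $\Ph\colon\ell^2\to\ell^2$ satisfies
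\[
 \sup_{u\in M_*}\inf\{\norm\xi_1\mid\Ph\xi=u\}=\infty .
\]
\end{proposition}

\begin{proof}
For $l\ge2$ and $d=2^l$, let $\chi\colon\mathbb F_d\to\{\pm1\}$ be a non-trivial
additive character. Let $X_l\subseteq\R^d$ consist of the unit vectors
$d^{-1/2}(\chi(p(t)))_{t\in\mathbb F_d}$, where $p$ is a polynomial of degree at
most $3$. Place the $X_l$ in disjoint blocks of coordinates, and let
$M_*=\{0\}\cup\bigcup_le^{-\sqrt l}X_l$. Since $|X_l|\le2^{4l}$, there is an
admissible sequence with $\dist(u,Y_n)\le C\exp(-c2^{n/2})$ on $M_*$. So every
$\Gamma_s(M_*)$ is finite.

Assume $\norm\Ph\le1$, and let $\varphi_i$ be the columns of $\Ph$ projected onto
block $l$. Then $\norm{\varphi_i}\le1$ and $\sum_i\norm{\varphi_i}^2\le d$. For a
random polynomial, the signs in $x\in X_l$ are $4$-wise independent. Hence
$\EE\sum_i\ip{\varphi_i}x^4\le3d^{-2}\sum_i\norm{\varphi_i}^4\le3/d$, and some
$x\in X_l$ has $\norm{\Ph^*x}_\infty\le(3/d)^{1/4}$. If $\Ph\xi=e^{-\sqrt l}x$,
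pairing with $x$ gives $\norm\xi_1\ge e^{-\sqrt l}(2^l/3)^{1/4}$. This tends to
infinity with $l$.
\end{proof}

\begin{remark}
Let $M$ be the sum of the unit $\ell^1$-ball and any rotation of $M_*$. It has
unbounded $\ell^1$-cost for every bounded linear synthesis operator. It is not
totally bounded, so its entropy numbers do not tend to zero and
$\Gau(M)=\infty$. Yet $\Ber(M)\le1+\sqrt{\pi/2}\,\Gau(M_*)<\infty$, and
Theorem~\ref{thm:main} provides a stable pair with codes bounded in $\ell^1$.
\end{remark}

\subsection{Convergence and convergence rates}

Let $\omega_{\Ko}(\delta)$ be the supremum of $\norm{x-x'}$ over all
$x,x'\in\overline{\conv}\,M$ with $\norm{\Ko(x-x')}\le\delta$. If $M$ is closed and
convex, every reconstruction method has worst-case error at least
$\omega_{\Ko}(\delta)/2$ on $M$.

\begin{theorem}[Regularization]\label{thm:reg}
In each of the following cases there is a $1$-Lipschitz decoder, independent of
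$\Ko$ and $\delta$, for which \eqref{eq:desyre} has minimizers. The assertions hold
for all $u\in M$, all data \eqref{eq:ip} with $\delta>0$, and all minimizers.
\begin{enumerate}[label=(\alph*)]
\item Let $\EE\sup_{u\in M}\sum_i\varepsilon_i\ip u{\varphi_i}<\infty$ for some
frame $(\varphi_i)$, and let $w_i=1$. If $\Ko$ is injective, $\alpha\to0$ and
$\delta^2/\alpha\to0$, then $\dec(\xi_{\alpha,\delta})\to u$ in norm.
\item Let $s>1/2$, $w_i=i^{s-1/2}$, $0<\Gamma=\Gamma_s(M)<\infty$ and
$\alpha=\delta^2/\Gamma$. Then
$\norm{\dec(\xi_{\alpha,\delta})-u}\le C_s\,\omega_{\Ko}(\delta)$ for every $\Ko$.
\item In the setting of (b), let $\U=\R^d$, and let $\Ko\in\R^{m\times d}$ have
independent $N(0,1/m)$ entries. With probability at least $1-Ce^{-cm}$,
\[
 \norm{\dec(\xi_{\alpha,\delta})-u}\le C_s(\delta+\Gamma m^{-s}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Rescale the frame, and take the decoder of Theorem~\ref{thm:main}(c). It
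satisfies the assumptions of \cite[Theorems 2.3 and 2.4]{OSH} with
$\dec_\alpha=\dec$, and $\enc(u)$ is a solution of $\Ko\dec(\xi)=\Ko u$ with finite
penalty. By those theorems, minimizers exist, and every sequence of minimizers with
$\alpha\to0$ and $\delta^2/\alpha\to0$ has a subsequence that converges in norm to a
solution $\xi$ of this equation. Injectivity gives $\dec(\xi)=u$.

(b) Take a pair from Theorem~\ref{thm:explicit}(c). Precede its decoder by the
projection onto the compact set $\overline{\conv}\,\enc(M)$, and follow it by the
projection onto $\overline{\conv}\,M$. The pair stays stable, and the decoder
becomes weakly sequentially continuous, so minimizers exist. Comparing the values
of \eqref{eq:desyre} at $\xi_{\alpha,\delta}$ and $\enc(u)$ gives
\begin{equation}\label{eq:compare}
 \norm{\Ko(\dec(\xi_{\alpha,\delta})-u)}\le C_s\delta,\qquad
 \norm{\xi_{\alpha,\delta}}_{1,\ww}\le C_s\Gamma .
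\end{equation}
By convexity, $\omega_{\Ko}(t\delta)\le t\,\omega_{\Ko}(\delta)$ for $t\ge1$, which
proves (b).

(c) We use chaining, as is done for generative priors in \cite{BJPD}. By
\eqref{eq:compare} and \eqref{eq:ball}, all signals and reconstructions lie in a
fixed set $M'$ with $\Gamma_s(M')\le C_s\Gamma$. Take a corresponding admissible
sequence, and let $\pi_jx$ be a nearest point to $x$ in $Y_j$. Let $n\ge0$ be
maximal with $2^n\le cm$. If there is no such $n$, the claim follows because $M'$ has
diameter at most $C_s\Gamma$.

Gaussian concentration and a union bound show the following with the stated
probability: $\norm{\Ko y}\ge\norm y/2$ on $Y_n-Y_n$, and
$\norm{\Ko y}\le C2^{(j-n)/2}\norm y$ on $Y_{j+1}-Y_j$ for all $j\ge n$. For
$x\in M'$, summing the increments $\pi_{j+1}x-\pi_jx$ then gives
\[
 \norm{x-\pi_nx}+\norm{\Ko(x-\pi_nx)}
 \le C\sum_{j\ge n}2^{(j-n)/2}\dist(x,Y_j)\le C_s\Gamma m^{-s}.
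\]
Hence $\norm{x-x'}\le2\norm{\Ko(x-x')}+C_s\Gamma m^{-s}$ on $M'$, and
\eqref{eq:compare} completes the proof.
\end{proof}

\section{Summary and outlook}\label{sec:end}

A signal class has an exact Lipschitz encoder-decoder pair with codes bounded in
$\ell^1$ if and only if some bi-Lipschitz copy of it has finite Rademacher
complexity. The proof rests on a Lipschitz version of the Bernoulli decomposition.
It shows that, after a bi-Lipschitz change of variables, the two reasons for
boundedness in the Bernoulli theorem reduce to one. Non-linear synthesis gains at
most a factor of order $L$ on solid classes. On other classes it yields sparse codes
and convergent regularization methods although no frame sparsifies them.

These are existence results for Lipschitz maps. They give no bound on the size of
networks realizing the maps, and they do not show that training finds them or that
\eqref{eq:desyre} can be minimized efficiently. The constants are large. We do not
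know whether the factor $C$ in the stability constant $CL$ of \eqref{eq:main} can be
taken close to one, at the price of a larger $\ell^1$-bound. For unit weights and
general classes, a formula that avoids the infimum over bi-Lipschitz copies also
remains open.

\end{document}
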